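\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,graphicx}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{exple}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ys}{\mathbf{y}^\star}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\hx}{\hat{\mathbf{x}}_T}
\newcommand{\eps}{\varepsilon}
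\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond Decoupling: The Optimal Regret Exponent of a Single\\
First-order Method in Online Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual descent, which stores one price vector and moves it along a stochastic subgradient, is the basic first-order algorithm for online linear programming. Gao, Ge, Sun, Xue and Ye observed that its stepsize faces a dilemma between learning and decision-making. By running two methods, they obtained $\tO(T^{\frac{\gamma-1}{2\gamma-1}})$ regret under a dual error bound of order $\gamma$. This paper determines what one method can do. With a unique dual solution and mild regularity, the best regret over all stepsize schedules is $T^{\frac{[3\gamma-4]_+}{6\gamma-4}}$ up to logarithmic factors. This is $T^{1/4}$ under quadratic growth, and it is polylogarithmic exactly when $\gamma\le4/3$. It improves polynomially on the decoupled algorithm for every $\gamma>1$. The optimal schedule lowers the stepsize and then retraces its path, so that the two halves of the horizon cancel each other's bias. The matching lower bound follows from a tight trade-off between price accuracy and final inventory imbalance, which establishes the dilemma for every schedule.
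\end{abstract}

\section{Introduction}

This paper determines how well the simplest first-order algorithm for online linear programming (OLP) can perform. In OLP, $T$ orders arrive one at a time. Each offers a reward for a bundle of $m$ limited resources and must be answered before the next is seen. The model underlies bid-price control in revenue management and budget pacing in advertising \cite{blm}.

Dual descent keeps a price for each resource and accepts an order when its reward covers the priced bundle. It then corrects the prices by the difference between consumption and the average budget. It solves no linear program (LP), and the price vector is its entire memory. The only design choice is the stepsize schedule, and the standard choice gives $\Oc(\sqrt T)$ regret \cite{blm,ggsy,lsy}.

Gao, Ge, Sun, Xue and Ye \cite{gao} noticed that this choice is pulled in two directions: accurate prices need small steps, while inventory control needs large ones. They proved that the schedule $1/(\mu t)$ makes poor decisions on a multi-secretary problem and argued that any single method meets such a dilemma. They therefore gave the two tasks to two methods, and broke the $\sqrt T$ barrier under a dual error bound. Their work leaves two questions. Does the dilemma hold for every schedule? If so, what regret does it force? We answer both.

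\subsection{Contributions}

Let $\gamma\ge1$ be the order of the dual error bound, and put
\[
\rho(\gamma):=\frac{[3\gamma-4]_+}{6\gamma-4}=\Big[\frac12-\frac1{3\gamma-2}\Big]_+ .
\]
\begin{itemize}[leftmargin=12pt]
\item We show that a single method with a \emph{palindromic} schedule has regret and violation $\tO(T^{\rho(\gamma)})$ (Theorem~\ref{thm:upper}). The schedule depends only on $T$ and $\gamma$. The exponent of \cite{gao} is $\frac12-\frac1{4\gamma-2}$, which is larger for every $\gamma>1$. For the proximal point update we add only a spanning condition to the assumptions of \cite{gao}. For the subgradient update with several resources we also use a bounded density condition.

\item We show that for every $\gamma>4/3$ there is a fixed one-resource instance on which every schedule incurs $\Omega(T^{\rho(\gamma)})$, even if the schedule and the initial price are tuned to the instance (Theorem~\ref{thm:lower}). Nonincreasing schedules cannot improve on the exponent of \cite{gao}.

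\item We quantify the dilemma. On the same instance, a price that is $\eps$-accurate at even one time in the second half of the horizon forces a final inventory imbalance of order $\eps^{-2(\gamma-1)}/\sqrt T$ (Theorem~\ref{thm:dilemma}). Palindromic schedules attain this trade-off (Proposition~\ref{prop:frontier}).
\end{itemize}
The lower bounds concern dual descent with stepsizes fixed in advance. Policies that also feed back the remaining inventory can do better. For $\gamma=2$ our results prove that the gap is $\log T$ against $T^{1/4}$.

\begin{table}[h]
\centering
\caption{Regret under dual growth of order $\gamma$. Logarithmic factors multiplying a power of $T$ are omitted, and regularity conditions differ between rows.\label{tab}}
\resizebox{\textwidth}{!}{
\begin{tabular}{cllll}
\toprule
Paper & Setting & Algorithm & Regret & Matching lower bound\\
\midrule
\cite{bray,liye} & Non-degenerate, $\gamma=2$ & LP-based & $\tO(1)$ & All policies\\
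\cite{cw} & Known distribution, $\gamma\ge2$ & LP-based & $T^{\frac12-\frac1{2\gamma-2}}$ & All policies \cite{bkk}\\
\cite{lyu} & Non-degenerate, $\gamma=2$ & Subgradient, inventory feedback & $\log T$ & All policies\\
\midrule
\cite{blm,ggsy,lsy} & No growth condition & Single method & $\sqrt T$ & All policies\\
\cite{gao} & Unique dual, $\gamma\ge1$ & Two decoupled methods & $T^{\frac12-\frac1{4\gamma-2}}$ & \\
\midrule
This paper & Unique dual, $1\le\gamma\le4/3$ & Single method & $\tO(1)$ & \\
This paper & Unique dual, $\gamma>4/3$ & Single method & $T^{\frac12-\frac1{3\gamma-2}}$ & All schedules\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Related Literature.} We review work on i.i.d.\ input that goes below $\sqrt T$ regret (Table~\ref{tab}), and then the sources of our techniques.

\paragraph{LP-based OLP Algorithms.} Re-solving gives essentially logarithmic regret under non-degeneracy \cite{bray,liye}. When little probability mass lies near the acceptance threshold, polynomial regret is unavoidable \cite{bkk,zhang}. In our parametrization the multi-secretary lower bound of \cite{bkk} has exponent $\frac12-\frac1{2\gamma-2}$. Chen and Wang \cite{cw} attain it by re-solving for broad classes of known distributions.

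\paragraph{First-order OLP Algorithms.} The subgradient update was analyzed in \cite{blm,lsy} and the proximal point update in \cite{ggsy}. Under quadratic growth, replacing the average budget by the remaining inventory per period gives $\Oc(\log^2T)$ \cite{ma} and $\Oc(\log T)$ \cite{lyu} regret. For finite support, a primal method that uses the remaining inventory has constant regret \cite{lz}. Both \cite{lyu} and \cite{lz} use stepsizes that first decrease and then increase, so this shape is not new. In \cite{lyu} the late increase matches the speed of a moving inventory target. Our target is fixed, and the symmetry serves to cancel a bias. For $\gamma\notin\{1,2\}$ we know of no first-order bound under the dual error bound that improves on \cite{gao}.

\paragraph{Techniques.} Summation by parts for the gradient sum under varying stepsizes is used in online conformal prediction \cite{abb,ajt}. Exponential drift bounds go back to \cite{hajek} and were applied to dual iterates in \cite{hn}. The large stationary bias of nonsmooth stochastic approximation is studied in \cite{zhcx}. Our forgetting lemma uses a generalized coupling in the sense of \cite{bks,hairer}. The lower bound uses the Bernoulli-part device of \cite{mineka} and the conditioning on block endpoints familiar from local limit theorems for Markov chains \cite{ds}.

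\paragraph{Structure of the paper.} Section~\ref{sec:setup} sets up the model. Section~\ref{sec:eb} draws two consequences from the error bound. Section~\ref{sec:upper} gives the schedule and its regret, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

\section{Online linear programming with a single first-order method}\label{sec:setup}

\paragraph{Notations.} The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ acts componentwise, and $\I\{\cdot\}$ is an indicator. We write $\E_t$ for expectation given the first $t-1$ orders. Time intervals consist of integers. Constants, including the generic constant $C$, may depend on the instance but not on $T$. The notation $\tO$ hides a constant power of $\log T$, and $T$ is assumed sufficiently large.

\subsection{OLP and duality}

Order $t$ is a pair $(c_t,\va_t)\in\mathbb R\times\mathbb R^m$, the decision is $x^t\in[0,1]$, and the inventory is $T\vd$. By LP duality, the hindsight optimum is
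\[
\mathrm{OPT}:=\max\Big\{\sum_tc_tx_t:\ \sum_t\va_tx_t\le T\vd,\ 0\le x_t\le1\Big\}=\min_{\y\ge\mathbf 0}Tf_T(\y),
\]
where $f_T(\y):=\ip{\vd}{\y}+\frac1T\sum_t[c_t-\ip{\va_t}{\y}]_+$. Let $f:=\E f_T$, and let $\ys$ minimize $f$ over $\y\ge\mathbf0$.

\subsection{First-order methods on the dual problem}

A \emph{schedule} is a deterministic sequence $\alpha_1,\dots,\alpha_T\in(0,1]$. A \emph{single method} starts from a deterministic $\y^1\ge\mathbf0$ and iterates
\begin{equation}\label{eq:update}
\vg^t=\vd-\va_tx^t,\qquad \y^{t+1}=[\y^t-\alpha_t\vg^t]_+ ,
\end{equation}
with one of two decision rules:
\begin{align*}
\text{subgradient \cite{blm,lsy}:}\quad & x^t=\I\{c_t\ge\ip{\va_t}{\y^t}\},\\
\text{proximal point \cite{ggsy}:}\quad & x^t\in\arg\max_{0\le x\le1}\,(c_t-\ip{\va_t}{\y^{t+1}})x .
\end{align*}
The second rule is a monotone piecewise linear equation in the scalar $x^t$, and we take its smallest solution. It makes $\y^{t+1}$ the minimizer of $\ip{\vd}{\y}+[c_t-\ip{\va_t}{\y}]_++\|\y-\y^t\|^2/(2\alpha_t)$ over $\y\ge\mathbf0$. In particular, the proximal map $\y^t\mapsto\y^{t+1}$ is nonexpansive for each order.

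\subsection{Performance metric}

As in \cite{gao}, we evaluate $\hx=(x^1,\dots,x^T)$ by the expected sum of regret and violation,
\[
r(\hx):=\mathrm{OPT}-\sum_tc_tx^t,\qquad v(\hx):=\Big\|\Big[\sum_t\va_tx^t-T\vd\Big]_+\Big\| .
\]

\subsection{Main assumptions and summary of the results}

\begin{enumerate}[leftmargin=30pt,label=\textbf{A\arabic*.}]
\item The orders are i.i.d.\ with law $\Pc$.
\item $\|\va\|_\infty\le\bar a$ and $|c|\le\bar c$ almost surely.
\item Every coordinate of $\vd$ lies in $[\underline d,\bar d]$, where $\underline d>0$.
\item For some $\mu>0$ and $\gamma\ge1$, $f(\y)-f(\ys)\ge\mu\|\y-\ys\|^\gamma$ for all $\y\ge\mathbf0$ with $\|\y-\ys\|\le1$.
\item $\Pb\{c<\ip{\va}{\ys}\}>0$ and $\E[\va\va^\top\I\{c>\ip{\va}{\ys}\}]\succ0$.
\item For some $L$ and all $s>0$, the probability that $\y\mapsto\I\{c\ge\ip{\va}{\y}\}$ is nonconstant on $\Bc(s):=\{\y\ge\mathbf0:\|\y-\ys\|\le s\}$ is at most $Ls$.
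\end{enumerate}
We assume A1--A4 throughout. They follow from the assumptions of \cite{gao} with a unique dual solution. A5 says that some orders are strictly unprofitable and that the strictly profitable ones span $\mathbb R^m$. Our upper bound holds in each of the following settings:
\begin{enumerate}[leftmargin=30pt,label=\textbf{S\arabic*.},itemsep=0pt]
\item the proximal point method, under A5;
\item the subgradient method with $m=1$, under A5;
\item the subgradient method with any $m$, under A5 and A6;
\item either method when $\gamma=1$.
\end{enumerate}

\begin{exple}[Continuous support, non-degeneracy]
Assume the conditions of \cite[Example~3.1]{gao}, with $\va\ge\mathbf0$ and $\ys\ne\mathbf0$. They give A4 with $\gamma=2$. Their upper bound on the change of the acceptance probability gives A6. Their lower bound, together with $\E[\va\va^\top]\succ0$, gives A5. Both methods are therefore covered.
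\end{exple}

\begin{thm}[Theorems~\ref{thm:upper} and~\ref{thm:lower}, informal]
One schedule achieves $\E[r(\hx)+v(\hx)]\le\tO(T^{\rho(\gamma)})$ in settings S1--S4. For $\gamma>4/3$, no schedule achieves a smaller exponent.
\end{thm}

\section{Consequences of the dual error bound}\label{sec:eb}

Put $\ve^t:=\y^t-\ys$, $G:=\max\{1,\sqrt m(\bar a+\bar d)\}$ and $M:=\log^2T$. A probability is \emph{negligible} if it decays faster than every power of $T$.

\subsection{Noise ball}

With stepsize $\eps^\gamma$, the iterates settle within distance about $\eps$ of $\ys$. The lower bound needs a version of this fact that tolerates occasional larger steps.

\begin{lem}[Exponential drift]\label{lem:drift}
For every $A\ge1$ there are $\kappa,\kappa_1\in(0,\frac12]$ and $C_1$ with the following property. Let $\eps\in(0,1]$ and $\varphi(\y):=\exp(\kappa\sqrt{1+\|\y-\ys\|^2/\eps^2})$. If $\alpha_t\le2\eps$, then for both methods
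\[
\E_t\varphi(\y^{t+1})\le(1-\kappa_1\theta_t+C_1\sigma_t)\varphi(\y^t)+C_1\theta_t,
\]
where $\theta_t:=\alpha_t\eps^{\gamma-2}\le2$ and $\sigma_t:=[\alpha_t-A\eps^\gamma]_+^2/\eps^2$.
\end{lem}

\begin{coro}\label{cor:ball}
Fix $h\ge1$. Let $\eps\in(0,1]$, $\alpha_t\equiv\eps^\gamma$, $w:=\eps^{1-\gamma}$ and $\y^1\in\Bc(hM\eps)$. Except with negligible probability, uniformly in $\eps$ and $\y^1$, the iterates $\y^1,\dots,\y^{T+1}$ lie in $\Bc(2hM\eps)$, and those reached after at least $w^2M^2$ steps lie in $\Bc(M\eps)$.
\end{coro}

\subsection{Forgetting the initial price}

The noise ball is $w$ steps wide, and a random walk crosses it in time $w^2$. After this time the mean price should no longer depend on the starting point. The error bound alone does not give this, since it provides no contraction between two trajectories inside the ball. We use the randomness of the orders instead.

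\begin{lem}[Forgetting]\label{lem:forget}
Assume one of S1--S4 and fix $h\ge1$. Let $T^{-h}\le\eps\le1$, $\alpha_t\equiv\alpha=\eps^\gamma$, $w=\eps^{1-\gamma}$ and $w^2M^6\le n\le T$. For all $\y,\y'\in\Bc(hM\eps)$,
\[
\big\|\E[\y^{n+1}\mid\y^1=\y]-\E[\y^{n+1}\mid\y^1=\y']\big\|\le\tO\big(\alpha(1+w\sqrt p)\big),
\]
where $p:=M\eps$ in S3 and $p:=0$ otherwise.
\end{lem}

The lemma does not say that the mean is close to $\ys$. If $f$ is asymmetric about $\ys$, the bias can be as large as the ball. The lemma says that the bias is \emph{reproducible}: it is nearly the same whenever the same stepsize is used.

\section{Improved regret with a single first-order method}\label{sec:upper}

\subsection{Regret decomposition}

Define the decision loss and the accumulated price movement by
\[
\ell_t:=[c_t-\ip{\va_t}{\ys}]_+-(c_t-\ip{\va_t}{\ys})x^t\ge0,\qquad
\U_t:=\sum_{s\le t}\frac{\y^{s+1}-\y^s}{\alpha_s}.
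\]
Let $y_{\min}$ be the smallest positive coordinate of $\ys$, or $\infty$ if there is none.

\begin{lem}[Regret and violation]\label{lem:decomp}
For all $t$ we have $\sum_{s\le t}(\va_sx^s-\vd)\le\U_t$. Hence $v(\hx)\le\|\U_T\|$. Moreover,
\[
\E\, r(\hx)\le\sum_t\E\ell_t+\|\ys\|\,\E\|\U_T\|+C\sum_t\Pb\{\|\ve^{t+1}\|\ge y_{\min}\}.
\]
\end{lem}

With constant stepsize $\eps^\gamma$ and a good initial price, the decision loss is about $T\eps^\gamma$ and $\|\U_T\|$ is about $\eps^{1-\gamma}$. Balancing these gives the rate of \cite{gao}. There $\U_T$ rests on the error of the last iterate. If the stepsize instead rises gradually, summation by parts turns $\U_T$ into a weighted average of many errors. As in Polyak--Ruppert averaging \cite{pj}, this reduces the variance but leaves the bias. To remove the bias, we let the stepsize fall through the same values in the first half of the horizon. Each bias then appears twice, with opposite signs.

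\subsection{The palindromic schedule}

Fix $q>0$. For each \emph{level} $k\ge1$ define
\[
\eps_k:=k^{-q},\qquad \eta_k:=\eps_k^\gamma,\qquad w_k:=\eps_k^{1-\gamma},\qquad n_k:=\lceil w_k^2M^6\rceil .
\]
Let $K$ be the largest integer with $2\sum_{k\le K}n_k\le T$. Then $T\asymp Kw_K^2M^6$.

\begin{algorithm}[h]
\caption{Single method with a palindromic schedule\label{alg}}
\KwIn{horizon $T$, growth order $\gamma$, exponent $q$, initial price $\y^1=\mathbf0$}
\lFor{$k=1,\dots,K-1$}{take $n_k$ steps of \eqref{eq:update} with stepsize $\eta_k$}
Take $T-2\sum_{k<K}n_k$ steps of \eqref{eq:update} with stepsize $\eta_K$\;
\lFor{$k=K-1,\dots,1$}{take $n_k$ steps of \eqref{eq:update} with stepsize $\eta_k$}
\end{algorithm}

The price is never reset, and no second sequence is maintained.

\begin{lem}[Cancellation]\label{lem:cancel}
Assume one of S1--S4, with $q\ge1$ in S3. Algorithm~\ref{alg} satisfies
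\[
\sum_t\E\ell_t\le\tO\Big(\sum_{k\le K}\eps_k^{2-\gamma}\Big),\qquad
\E\|\U_T\|\le\tO\Big(1+\frac{w_K}{\sqrt K}\Big),\qquad
\sum_t\Pb\{\|\ve^{t+1}\|\ge y_{\min}\}\le\tO(1).
\]
\end{lem}

The first two bounds balance at $q=3/2$, whatever the value of $\gamma$.

\begin{thm}[Upper bound]\label{thm:upper}
In each of the settings S1--S4, Algorithm~\ref{alg} with $q=3/2$ satisfies
\[
\E\,r(\hx)\le\tO(T^{\rho(\gamma)})\qquad\text{and}\qquad\E\,v(\hx)\le\tO(T^{\rho(\gamma)}).
\]
\end{thm}

For $\gamma=2$, the stepsize is $\min\{t,T+1-t\}^{-3/4}$ up to logarithmic factors, and the bound is $\tO(T^{1/4})$. We have not optimized the logarithms. Violation can also be excluded altogether.

\begin{coro}[Exact feasibility]\label{cor:feas}
Suppose in addition that $\va\ge\mathbf0$. Follow Algorithm~\ref{alg} until a decision would overdraw a resource, and reject all orders from then on. This feasible policy has expected regret $\tO(T^{\rho(\gamma)})$.
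\end{coro}

\section{The dilemma between learning and decision-making}\label{sec:lower}

Fix $\gamma>4/3$ and consider the one-resource instance
\begin{equation}\label{eq:inst}
d=\tfrac14,\qquad a\sim\mathcal U[0,1],\qquad c=\tfrac a2+W,
\end{equation}
where $W$ is symmetric, independent of $a$, and $\Pb\{|W|\le s\}=(s/2)^{\gamma-1}$ for $s\in[0,2]$. With $u:=y-\frac12$,
\begin{equation}\label{eq:fprime}
f'(y)=\tfrac12\operatorname{sgn}(u)\,\E\big[a\min\{1,a|u|/2\}^{\gamma-1}\big].
\end{equation}
Thus $y^\star=\frac12$, A1--A5 hold, and Theorem~\ref{thm:upper} applies to both methods. Write $u^t:=y^t-\frac12$ and $z_t:=a_tx^t$, and let $B:=\sum_{t\le T}(\frac14-z_t)$ be the final inventory imbalance. For an accuracy $\eps$, put
\[
\tau:=\eps^{-2(\gamma-1)} .
\]
The lower bounds of this section hold for both methods, every schedule and every initial price. Their constants depend only on $\gamma$ and on any parameters named in the statement.

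\subsection{Trade-off between accuracy and imbalance}

An accurate price must be preceded by many small steps.

\begin{lem}[Accuracy forces small steps]\label{lem:small}
There are $\delta\in(0,\frac14]$, $\beta_0\in(0,\frac12]$ and $R_0$ such that the following holds for small $\eps$, with $n_0:=\lfloor\beta_0\tau\rfloor$. If $t_0>\tau$ and $\Pb\{|u^{t_0}|>\eps\}\le\delta$, then
\[
\sum_{t_0-n_0\le t<t_0}\alpha_t^2\le25\eps^2\qquad\text{and}\qquad\Pb\{|u^t|>R_0\eps\}\le2\delta\quad\text{for }t\in[t_0-n_0,t_0].
\]
\end{lem}

Over a window $I$, the price records $\sum_I\alpha_tz_t$, whereas the inventory changes by $\sum_Iz_t$. The first sum determines the second only if the stepsize is constant. We measure the discrepancy by
\[
\lambda(I)^2:=\min_{F\in\mathbb R}\sum_{t\in I}(1-F\alpha_t)^2 .
\]
Later decisions cannot repair what the price has failed to record.

\begin{lem}[Changing the stepsize loses inventory information]\label{lem:windows}
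For every $R\ge1$ there are $\beta,\kappa_2>0$ such that the following holds for small $\eps$. Let $I_j=[s_j,t_j]$ be disjoint subintervals of $[1,T]$ with
\begin{equation}\label{eq:adm}
|I_j|\le\beta\tau,\qquad\sum_{s_j\le t<t_j}\alpha_t^2\le R^2\eps^2,\qquad\Pb\{|u^{s_j}|\le R\eps\}\ge\tfrac12 .
\end{equation}
Then $\E|B|\ge\kappa_2\big(\sum_j\lambda(I_j)^2\big)^{1/2}$.
\end{lem}

Once the stepsize is small, it must either stay small, which leaves the last window uncontrolled, or grow by a constant factor. Spreading that growth over $T/\tau$ windows gives $\sum_j\lambda(I_j)^2\approx(T/\tau)\cdot\tau\cdot(\tau/T)^2=\tau^2/T$. No schedule does better.

\begin{thm}[Dilemma]\label{thm:dilemma}
There are $\kappa_0,\eps_0>0$ such that, if $\eps\le\eps_0$, $\tau<t_0\le T+1$ and $\Pb\{|y^{t_0}-y^\star|>\eps\}\le\delta$, then
\[
\E|B|\ge\frac{\kappa_0\,\tau}{\sqrt{T+1-t_0+\tau}}-1 .
\]
\end{thm}

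In particular, a schedule that learns $y^\star$ to accuracy $\Oc(T^{-1/(2\gamma-2)})$ by the end of the horizon has imbalance $\Omega(\sqrt T)$. This is the phenomenon that \cite{gao} exhibited for $\gamma=2$ and $\alpha_t=1/(\mu t)$. The trade-off is tight at every coarser polynomial accuracy.

\begin{prop}\label{prop:frontier}
For each $\vartheta\in(0,\frac1{2\gamma-2})$ there is $q$ such that, on instance \eqref{eq:inst}, Algorithm~\ref{alg} has $\E|B|\le\tO(1+T^{2\vartheta(\gamma-1)-1/2})$. At a deterministic time $t_0=(\frac12+o(1))T$ it has $|y^{t_0}-y^\star|\le\tO(T^{-\vartheta})$, except with negligible probability.
\end{prop}

\subsection{Optimality of the regret exponent}

A schedule that is never $\eps$-accurate pays $T\eps^\gamma$ in decision loss. Balancing this against Theorem~\ref{thm:dilemma} matches Theorem~\ref{thm:upper}.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\gamma>4/3$. On instance \eqref{eq:inst}, uniformly over schedules and initial prices, both methods satisfy
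\[
\E[r(\hx)+v(\hx)]\ge\Omega\big(T^{\frac{3\gamma-4}{6\gamma-4}}\big).
\]
For nonincreasing schedules the bound improves to $\Omega(T^{\frac{\gamma-1}{2\gamma-1}})$.
\end{thm}

For $\gamma=2$, $W$ is uniform on $[-2,2]$ and the instance satisfies the non-degeneracy conditions of \cite{lyu}. Inventory feedback then achieves $\Oc(\log T)$ regret, while the best schedule without it achieves $T^{1/4}$ up to logarithms.

\section{Conclusion}

The dilemma between learning and decision-making holds for every schedule, and the regret exponent it forces is $[3\gamma-4]_+/(6\gamma-4)$. A single method attains this exponent and improves on the decoupled algorithm. We leave open whether A5 can be removed, whether the subgradient rule needs A6 when $m\ge2$, and what data-dependent stepsizes can achieve.

\begin{thebibliography}{99}\small
\bibitem{abb} A.~Angelopoulos, R.~Barber, and S.~Bates. Online conformal prediction with decaying step sizes. \emph{ICML}, 2024.
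\bibitem{ajt} A.~Angelopoulos, M.~Jordan, and R.~Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.
\bibitem{blm} S.~Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 2023.
\bibitem{bkk} O.~Besbes, Y.~Kanoria, and A.~Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. \emph{Operations Research}, 2025.
\bibitem{bray} R.~Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. \emph{Operations Research}, 2025.
\bibitem{bks} O.~Butkovsky, A.~Kulik, and M.~Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Annals of Applied Probability}, 2020.
\bibitem{cw} Y.~Chen and W.~Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.
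\bibitem{ds} D.~Dolgopyat and O.~Sarig. \emph{Local Limit Theorems for Inhomogeneous Markov Chains}. Springer, 2023.
\bibitem{gao} W.~Gao, D.~Ge, C.~Sun, C.~Xue, and Y.~Ye. Beyond $\Oc(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.
\bibitem{ggsy} W.~Gao, D.~Ge, C.~Sun, and Y.~Ye. Solving linear programs with fast online learning algorithms. \emph{ICML}, 2023.
\bibitem{hairer} M.~Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probability Theory and Related Fields}, 2002.
\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 1982.
\bibitem{hn} L.~Huang and M.~Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. \emph{IEEE Transactions on Automatic Control}, 2011.
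\bibitem{lz} M.~Li and J.~Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
\bibitem{lsy} X.~Li, C.~Sun, and Y.~Ye. Simple and fast algorithm for binary integer and online linear programming. \emph{NeurIPS}, 2020.
\bibitem{liye} X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 2022.
\bibitem{lyu} J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.
\bibitem{ma} W.~Ma, Y.~Cao, D.~Tsang, and D.~Xia. Optimal regularized online allocation by adaptive re-solving. \emph{Operations Research}, 2025.
\bibitem{mineka} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z.~Wahrscheinlichkeitstheorie verw.\ Gebiete}, 1973.
\bibitem{pj} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 1992.
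\bibitem{zhang} J.~Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.
\bibitem{zhcx} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\end{thebibliography}

\appendix

\section{Proof of results in Section~\ref{sec:eb}}

Whenever we discard a negligible event, the random variables involved are bounded by a power of $T$. Its contribution to the expectation is then smaller than every power of $1/T$.

\subsection{Auxiliary results}

\begin{lem}\label{lem:step}
For both methods,
\[
\E_t\|\ve^{t+1}\|^2\le\|\ve^t\|^2-2\alpha_t\big(f(\y^t)-f(\ys)+\E_t\ell_t\big)+3G^2\alpha_t^2 .
\]
\end{lem}

\begin{proof}
Let $\hat f(\y):=\ip{\vd}{\y}+[c_t-\ip{\va_t}{\y}]_+$. The decision $x^t$ is optimal at price $\y^t$ or $\y^{t+1}$, and $|\ip{\va_t}{\y^{t+1}-\y^t}|\le G^2\alpha_t$. Hence
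\[
c_tx^t+\ip{\vg^t}{\y^t}\ge\hat f(\y^t)-G^2\alpha_t,\qquad c_tx^t+\ip{\vg^t}{\ys}=\hat f(\ys)-\ell_t .
\]
Subtract, insert the result into $\|\ve^{t+1}\|^2\le\|\ve^t\|^2-2\alpha_t\ip{\vg^t}{\ve^t}+G^2\alpha_t^2$, and take $\E_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift} and Corollary~\ref{cor:ball}}

Let $Z_t:=\sqrt{1+\|\ve^t\|^2/\eps^2}$. If $\|\ve^t\|\ge\eps$, convexity and A4 give $f(\y^t)-f(\ys)\ge\mu\eps^{\gamma-1}\|\ve^t\|$. In all cases, therefore, $f(\y^t)-f(\ys)\ge\mu\eps^\gamma(Z_t-2)$. By concavity of the square root and Lemma~\ref{lem:step},
\[
\E_t[Z_{t+1}-Z_t]\le-\mu\theta_t\Big(1-\frac2{Z_t}\Big)+\frac{3G^2\alpha_t^2}{2\eps^2Z_t}.
\]
Also $|Z_{t+1}-Z_t|\le G\alpha_t/\eps\le2G$ and $\alpha_t^2/\eps^2\le2A\theta_t+\sigma_t$. Take $\kappa:=\min\{\frac1{2G},\frac\mu{8AG^2}\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_te^{\kappa(Z_{t+1}-Z_t)}\le1-\kappa\theta_t\Big(\frac{3\mu}4-\frac{2\mu+3AG^2}{Z_t}\Big)+3G^2\sigma_t .
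\]
The bracket is at least $\mu/2$ when $Z_t$ exceeds a constant. Below that constant, both the bracket and $\varphi(\y^t)$ are bounded. This proves the lemma with $\kappa_1:=\min\{\kappa\mu/2,1/2\}$.

For the corollary take $A=1$, so that $\sigma_t=0$ and $\theta_t=w^{-2}$. Then
\[
\E\varphi(\y^{t+1})\le e^{-\kappa_1t/w^2}e^{\kappa(hM+1)}+C_1/\kappa_1 .
\]
By Markov's inequality, each asserted inclusion fails with probability $\Oc(e^{-\kappa M})$. A union bound over $t$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:forget}}

By Corollary~\ref{cor:ball}, both expectations are within $2M\eps=2Mw\alpha$ of $\ys$. This suffices if $\gamma=1$ or $\eps>M^{-3}$, because then $w=\tO(1)$. So assume $\eps\le M^{-3}$ and one of S1--S3. Put $\Bc:=\Bc(M\eps)$, $\Bc':=\Bc(2M\eps)$ and
\[
\psi(\D):=[\|\D\|-G]_+^2 .
\]
The function $\psi$ is nondecreasing in $\|\D\|$, its gradient is $2$-Lipschitz, and $\|\nabla\psi\|^2=4\psi$.

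\paragraph{Step 1: common orders.} Give the same order to two prices $\y,\y'\in\Bc'$. Let $\D=(\y'-\y)/\alpha$, and let $\D^+$ be its value after the step. For the proximal method, and for the subgradient method with equal decisions, $\|\D^+\|\le\|\D\|$. If the subgradient decisions $x,x'$ differ, then
\[
\|\D^+\|\le\|\D+\va(x'-x)\|\qquad\text{and}\qquad\ip{\D}{\va}(x'-x)\le0 .
\]
For $m=1$ this gives $\|\D^+\|\le\max\{\|\D\|,G\}$. In general it gives $\|\D^+\|^2\le\|\D\|^2+G^2$, so $\psi(\D^+)\le\psi(\D)+G^2$, because $s\mapsto[\sqrt s-G]_+^2$ is $1$-Lipschitz. In S3 the decisions differ with probability at most $2LM\eps$. Thus in all three settings
\begin{equation}\label{eq:common}
\E[\psi(\D^+)-\psi(\D)]_+\le Cp .
\end{equation}
Fix a coordinate $i$ and let $H_j(\y):=\E[y_i^{j+1}\mid\y^1=\y]$. Sum \eqref{eq:common} until either run leaves $\Bc'$, which has negligible probability. For $j\le w^2M^6$ and $\y,\y'\in\Bc$ we obtain
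\begin{equation}\label{eq:lip}
|H_j(\y)-H_j(\y')|\le\|\y-\y'\|+\Delta,\qquad\Delta:=C\alpha(1+M^3w\sqrt p).
\end{equation}

\paragraph{Step 2: tilted orders.} Let $\bm\xi:=\va\,\I\{c>\ip{\va}{\ys}\}$ and $\mathcal E:=\{|c-\ip{\va}{\ys}|>s_0\}$. Define
\[
\bm\zeta:=(\bm\xi-\E[\bm\xi\mid\mathcal E])\,\I_{\mathcal E},\qquad\mathbf S:=\E[\bm\zeta\bm\zeta^\top].
\]
Choose the constant $s_0>0$ so small that both conditions of A5 hold after restriction to $\mathcal E$. Then $\mathbf S\succ0$. Indeed, a linear functional of $\bm\xi$ that is constant on $\mathcal E$ vanishes there, because some orders in $\mathcal E$ have $\bm\xi=\mathbf0$, and the remaining ones span $\mathbb R^m$. For large $T$, an order in $\mathcal E$ leads to consumption $\bm\xi$ from every price in $\Bc'$, under either method.

For small $\vv\in\mathbb R^m$, let $\Pc_\vv$ have density $1+\ip{\mathbf S^{-1}\vv}{\bm\zeta}$ with respect to $\Pc$. This law shifts the mean of $\bm\xi$ by $\vv$ and agrees with $\Pc$ outside $\mathcal E$. It satisfies $\mathrm{TV}(\Pc_\vv,\Pc)\le C\|\vv\|$ and $\mathrm{KL}(\Pc_\vv\|\Pc)\le C\|\vv\|^2$. Under a maximal coupling of $\Pc$ and $\Pc_\vv$, the two orders are equal or both lie in $\mathcal E$.

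\paragraph{Step 3: steering.} Let $\lambda:=1/(w^2M^3)$ and $N:=\lceil w^2M^4\rceil$. Start runs $\y^t$ and $\tilde\y^t$ at $\y,\y'\in\Bc$, and put $\D_t:=(\tilde\y^t-\y^t)/\alpha$. Let $\sigma$ be the first time either run is outside $\Bc'$. At step $t$, give them maximally coupled orders with laws $\Pc$ and $\Pc_{\vv_t}$, where
\[
\vv_t:=-\tfrac\lambda2\nabla\psi(\D_t)\,\I\{t<\sigma\}.
\]
This is well defined, since $\|\vv_t\|\le4\lambda Mw\le4/M^2$. Suppose $t<\sigma$. When the orders differ,
\[
\psi(\D_{t+1})\le\psi(\D_t+\tilde{\bm\xi}-\bm\xi)\le\psi(\D_t)+\ip{\nabla\psi(\D_t)}{\tilde{\bm\xi}-\bm\xi}+4G^2 .
\]
When they agree, $\tilde{\bm\xi}-\bm\xi=\mathbf0$ and \eqref{eq:common} bounds the expected increase. As $\E_t[\tilde{\bm\xi}-\bm\xi]=\vv_t$,
\[
\E_t\psi(\D_{t+1})\le(1-2\lambda)\psi(\D_t)+C\lambda\sqrt{\psi(\D_t)}+Cp\le(1-\lambda)\psi(\D_t)+C(\lambda+p).
\]
Since $\psi(\D_1)\le4M^2w^2$, the numbers $\psi_t:=\E[\psi(\D_t)\I\{t<\sigma\}]$ satisfy $\psi_{t+1}\le4M^2w^2(1-\lambda)^t+C(1+p/\lambda)$. Using $w^2\le T$ and $p\le M^{-2}$, we get
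\begin{equation}\label{eq:steer}
\psi_{N+1}\le C(1+w^2M^3p),\qquad
\sum_{t\le N}\E\|\vv_t\|^2=\lambda^2\sum_{t\le N}\psi_t\le\frac4M+C\lambda N(\lambda+p)\le\frac CM .
\end{equation}
By the chain rule and convexity of relative entropy, the sequence of tilted orders has relative entropy at most $C/M$ with respect to $\Pc^{\otimes N}$. By Pinsker's inequality, $(\tilde\y^t)_{t\le N+1}$ is within total variation $CM^{-1/2}$ of an ordinary run from $\y'$. By Corollary~\ref{cor:ball}, with probability at least $1-CM^{-1/2}$ both runs stay in $\Bc'$ and end in $\Bc$.

\paragraph{Step 4: iteration.} Let $\Omega_j:=\sup_\Bc H_j-\inf_\Bc H_j$, and let $\bar H_j$ be $H_j$ clipped to $[\inf_\Bc H_j,\sup_\Bc H_j]$. Up to negligible errors, $H_{j+N}(\y)$ equals $\E\bar H_j(\y^{N+1})$, and $H_{j+N}(\y')$ is within $CM^{-1/2}\Omega_j$ of $\E\bar H_j(\tilde\y^{N+1})$. Apply \eqref{eq:lip} on the event of Step~3 and the bound $\Omega_j$ off it. With \eqref{eq:steer},
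\[
\Omega_{j+N}\le CM^{-1/2}\Omega_j+\alpha\big(G+\sqrt{\psi_{N+1}}\big)+2\Delta\le\tfrac12\Omega_j+C\Delta .
\]
Starting from $\Omega_0\le2Mw\alpha$, we obtain $\Omega_J\le C\Delta$ for $J:=\lceil M\rceil N$. Finally, $n-J\ge w^2M^2$. A run from $\Bc(hM\eps)$ therefore lies in $\Bc$ after $n-J$ steps, except with negligible probability. The Markov property at that time proves the lemma.\qed

\section{Proof of results in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:decomp}}

By \eqref{eq:update}, for every coordinate $i$,
\begin{equation}\label{eq:proj}
0\le\frac{y_i^{t+1}-y_i^t}{\alpha_t}+g_i^t\le G\,\I\{y_i^{t+1}=0\}.
\end{equation}
Summing the left inequality gives the first claim. The definition of $\ell_t$ gives
\begin{equation}\label{eq:identity}
Tf_T(\ys)-\sum_tc_tx^t=\sum_t\ell_t+\Big\langle\ys,\sum_t\vg^t\Big\rangle .
\end{equation}
Now use $\mathrm{OPT}\le Tf_T(\ys)$ and the right inequality of \eqref{eq:proj}. If $y_i^\star>0$ and $y_i^{t+1}=0$, then $\|\ve^{t+1}\|\ge y_{\min}$.\qed

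\subsection{Proof of Lemma~\ref{lem:cancel}}

Let $h:=2^q$. Consecutive radii $\eps_k$ differ by a factor of at most $h$, all are at least $T^{-h}$, and $\y^1\in\Bc(M\eps_1)$. Apply Corollary~\ref{cor:ball} block by block. Except with negligible probability,
\begin{equation}\label{eq:good}
\text{each block of level $k$ starts in $\Bc(hM\eps_k)$, stays in $\Bc(2hM\eps_k)$ and ends in $\Bc(M\eps_k)$.}
\end{equation}
Every block of level $k$, including the middle one, has length $\Oc(n_k)$. Only levels $k=\tO(1)$ have $2hM\eps_k\ge y_{\min}$, and their total length is $\tO(1)$. This proves the third bound. Telescoping Lemma~\ref{lem:step} over a block of level $k$ bounds its expected decision loss by $\tO(\eps_k^2/\eta_k+\eta_kw_k^2)=\tO(\eps_k^{2-\gamma})$. This proves the first bound.

For the second bound, let $F_k:=1/\eta_k=k^{q\gamma}$ and $F_0:=0$. For $k<K$, let $\ve_k^-$ and $\ve_k^+$ be the errors at the ends of the first and second blocks of level $k$. Let $\ve_K^+$ be the error at the end of the middle block. Summation by parts gives
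\begin{equation}\label{eq:abel}
\U_T=-F_1\ve^1+(F_K-F_{K-1})\ve_K^++\sum_{k<K}\big[(F_k-F_{k-1})\ve_k^+-(F_{k+1}-F_k)\ve_k^-\big].
\end{equation}
We have $F_k\eps_k=w_k$, $|F_{k\pm1}-F_k|\le CF_k/k$ and $|F_{k+1}-2F_k+F_{k-1}|\le CF_k/k^2$. Put $V:=1+w_K/\sqrt K$. Since $w_k/\sqrt k$ is a power of $k$, it is at most $V$ for all $k\le K$. The first two terms of \eqref{eq:abel} have expected norm $\tO(V)$.

Let $\bar\ve_k$ be the mean error after $n_k$ steps of size $\eta_k$ started at $\ys$. Then $\|\bar\ve_k\|\le2M\eps_k$. For $k<K$ write
\[
\ve_k^\pm=\bar\ve_k+\mathbf b_k^\pm+\mathbf n_k^\pm,
\]
where $\bar\ve_k+\mathbf b_k^\pm$ is the conditional mean of $\ve_k^\pm$ given the orders before its block. We bound the three contributions to \eqref{eq:abel}.
\begin{itemize}[leftmargin=12pt]
\item The two copies of $\bar\ve_k$ have combined coefficient $-(F_{k+1}-2F_k+F_{k-1})$. They contribute $\tO(\sum_kw_k/k^2)\le\tO(V)$.
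\item By Lemma~\ref{lem:forget} and \eqref{eq:good}, $\E\|\mathbf b_k^\pm\|\le\tO(\eta_k(1+w_k/\sqrt k))$. In S3 this uses $\eps_k\le1/k$. These terms contribute $\tO(\sum_kV/k)=\tO(V)$.
\item In chronological order, the $\mathbf n_k^\pm$ are martingale differences with $\E\|\mathbf n_k^\pm\|^2\le\tO(\eps_k^2)$. By orthogonality they contribute $\tO((\sum_kw_k^2/k^2)^{1/2})\le\tO(V)$.
\end{itemize}
Hence $\E\|\U_T\|\le\tO(V)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:feas}}

For $q=3/2$ we have $K\le CT^{1/(3\gamma-2)}$, and
\[
\sum_{k\le K}\eps_k^{2-\gamma}=\sum_{k\le K}k^{3\gamma/2-3}\le\tO(1+K^{3\gamma/2-2}),\qquad\frac{w_K}{\sqrt K}=K^{3\gamma/2-2}.
\]
Lemmas~\ref{lem:decomp} and~\ref{lem:cancel} prove the theorem.

For the corollary, work on the event \eqref{eq:good}. For $t<T$, let $k$ be the highest level used after time $t$. Summation by parts gives
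\[
\|\U_T-\U_t\|\le CM\Big(w_k+\sum_{j\le k}\frac{w_j}j\Big)\le\tO(w_k).
\]
If $k\ge2$, a full block of level $k-1$ follows time $t$. So in all cases $w_k^2\le C(T-t+1)$. If the first overdraft would occur at time $t$, Lemma~\ref{lem:decomp} gives
\[
(T-t)\underline d\le\|\U_t\|\le\|\U_T\|+\tO\big(\sqrt{T-t+1}\big).
\]
Hence $T-t+1\le C\|\U_T\|+\tO(1)$. Stopping loses at most $\bar c\,(T-t+1)$ in reward, and the corollary follows.\qed

\section{Proof of results in Section~\ref{sec:lower}}

Write $Q(I):=\sum_{t\in I}\alpha_t^2$ and $p_1:=\Pb\{W>3/2\}>0$. Let $\nu$ be the law of $a\,\I\{W>0\}$. It has mass $\frac12$ at zero, density $\frac12$ on $(0,1)$, mean $\frac14$ and variance $\frac5{48}$. Note that $c-ay=W-au$. One step lowers the price by at most $\alpha_t/4$ and raises it by at most $3\alpha_t/4$.

\subsection{Auxiliary results}

Suppose $|u^t|\le\varrho$ and $\alpha_t\le\varrho\le\frac18$. Then $|u^{t+1}|\le2\varrho$, the projection is inactive, and $x^t=\I\{W_t>0\}$ whenever $|W_t|>2\varrho$. In particular,
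\begin{equation}\label{eq:smalldrift}
|\E_tz_t-\tfrac14|\le\varrho^{\gamma-1}.
\end{equation}

\begin{lem}[Comparison with a free walk]\label{lem:free}
For all $R\ge1$ and $\eta>0$ there is $\beta>0$ such that the following holds for small $\eps$. Let $I=[s,s')$ satisfy $|I|\le\beta\tau$ and $Q(I)\le R^2\eps^2$, and condition on a value of $u^s$ with $|u^s|\le R\eps$. The run can be coupled with i.i.d.\ variables $\zeta_t\sim\nu$ so that, with probability at least $1-\eta$,
\[
z_t=\zeta_t\ \text{ for all }t\in I,\qquad u^{s'}=u^s+\sum_{t\in I}\alpha_t(\zeta_t-\tfrac14),\qquad|u^{s'}|\le\tfrac14 .
\]
\end{lem}

\begin{proof}
We use the squared Hellinger distance $\mathrm H^2(P,P'):=1-\int\sqrt{dP\,dP'}$. It satisfies $\mathrm{TV}\le\sqrt{2\mathrm H^2}$. If two sequences have conditional laws within $\mathrm H^2\le h_t$ at step $t$ for every history, then their joint laws are within $\mathrm H^2\le\sum_th_t$.

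Let $\varrho:=(R+2R/\sqrt\eta)\eps$ and suppose $|u^t|\le\varrho$. The conditional law of $z_t$ has mass $\frac12+\Oc(\varrho^{\gamma-1})$ at zero. Full acceptances contribute density $\frac12+\Oc(\varrho^{\gamma-1})$ on $(0,1)$. For the proximal method, a fractional acceptance satisfies $W_t=a_t(u^t+\alpha_t(z_t-\frac14))$. As $W$ has density $C|s|^{\gamma-2}$, such acceptances contribute density at most
\[
\chi(z):=C\alpha_t\,|u^t+\alpha_t(z-\tfrac14)|^{\gamma-2}.
\]
The squared Hellinger distance from $\nu$ is thus at most $C\varrho^{2\gamma-2}+C\int_0^1\min\{\chi,\chi^2\}\,dz$. The first term sums to $\Oc(\beta)$ over $I$. If $\gamma\ge2$, so does the second, since $\chi\le C\varrho^{\gamma-1}$.

If $\frac43<\gamma<2$, put $b:=\frac32(\gamma-1)<2$. Since $\frac32(\gamma-2)>-1$, we have $\int\min\{\chi,\chi^2\}\le\int\chi^{3/2}\le C\alpha_t^b$. By H\"older's inequality,
\[
\sum_{t\in I}\alpha_t^b\le(\beta\tau)^{1-b/2}(R\eps)^b=R^b\beta^{1-b/2}\eps^{(\gamma-1)(3\gamma/2-2)}\le R^b\beta^{1-b/2}.
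\]

Consider the sequence that follows $z_t$ until $|u^t|$ first exceeds $\varrho$ and is drawn from $\nu$ afterwards. For small $\beta$, it can be coupled to agree with $(\zeta_t)$ with probability at least $1-\eta/2$. By Kolmogorov's inequality, the walk $u^s+\sum\alpha_t(\zeta_t-\frac14)$ stays in $[-\varrho,\varrho]$ with probability at least $1-\eta/4$. On both events the conclusions hold.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

Let $S:=u+\sum_{t\in I}\alpha_t(\zeta_t-\frac14)$ with $u$ fixed. Then $\E S^2=u^2+\frac5{48}Q(I)$ and $\E S^4\le C(\E S^2)^2$. By the Paley--Zygmund inequality there is an absolute constant $p_2>0$ such that
\begin{equation}\label{eq:pz}
Q(I)\ge25\eps^2\quad\Longrightarrow\quad\Pb\{|S|>\eps\}\ge p_2 .
\end{equation}
Set $\delta:=\min\{p_1/4,p_2/5\}$ and $R_0:=2+10/\sqrt\delta$. We take $\beta_0$ small in terms of these constants. Let $s$ be the smallest index in $[t_0-n_0,t_0]$ with $Q([s,t_0))\le25\eps^2$. We first show that
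\begin{equation}\label{eq:back}
\Pb\Big\{\max_{s\le t\le t_0}|u^t|>R_0\eps\Big\}\le2\delta .
\end{equation}
By Kolmogorov's inequality, with probability at least $1-2\delta$ we have $|u^{t_0}|\le\eps$ and all partial sums of $\sum_{s\le t<t_0}\alpha_t(z_t-\E_tz_t)$ are at most $5\eps/\sqrt\delta$ in absolute value. On this event, suppose that $t'$ is the last time in $[s,t_0]$ with $|u^{t'}|>R_0\eps$. Steps in $[s,t_0)$ are at most $5\eps$. Hence $|u^t|\le(R_0+5)\eps$ on $[t',t_0]$, and no projection occurs there. By \eqref{eq:smalldrift} and Cauchy--Schwarz,
\[
\sum_{t'\le t<t_0}\alpha_t|\E_tz_t-\tfrac14|\le5\eps\sqrt{\beta_0\tau}\,\big((R_0+5)\eps\big)^{\gamma-1}\le\eps
\]
for small $\beta_0$. So $|u^{t'}|\le2\eps+10\eps/\sqrt\delta=R_0\eps$, a contradiction. This proves \eqref{eq:back}.

It remains to show that $s=t_0-n_0$. Suppose not, so that $Q([s-1,t_0))>25\eps^2$. We bound $\alpha_{s-1}$. If $y^{s-1}>1$, then $u^s>\frac14>R_0\eps$. If $y^{s-1}\le1$, then $u^{s-1},u^s\le\frac54$. An order with $W>\frac32$ is then fully accepted, and its size is uniform. In both cases,
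\[
\Pb\{|u^s|\le R_0\eps\mid y^{s-1}\}\le1-p_1+2R_0\eps/\alpha_{s-1}.
\]
With \eqref{eq:back} this gives $\alpha_{s-1}\le4R_0\eps/p_1$. So for a constant $R$ that does not depend on $\beta_0$, we have $Q([s-1,t_0))\le R^2\eps^2$ and $\Pb\{|u^{s-1}|>R\eps\}\le2\delta$. Apply Lemma~\ref{lem:free} with $\eta=\delta$, decreasing $\beta_0$ if necessary. By \eqref{eq:pz}, $\Pb\{|u^{t_0}|>\eps\}\ge p_2-3\delta>\delta$. This contradicts the hypothesis.\qed

\subsection{Proof of Lemma~\ref{lem:windows}}

Take $\beta$ from Lemma~\ref{lem:free} with $\eta=1/256$.

\paragraph{Step 1: changing consumption without changing the price.} Fix a window $I=[s,s']$ with $\lambda(I)>0$, and condition on a value of $u^s$ with $|u^s|\le R\eps$. Let $X:=\sum_Iz_t$, $Y:=y^{s'+1}$ and $\Delta:=\lambda(I)/36$. We claim that the laws of $(X,Y)$ and $(X+\Delta,Y)$ have a common part of mass at least $p_1/256$.

Let $\nu_1$ have density $2\sin^2(\pi z)$ on $[0,1]$. Then $\nu=\frac14\nu_1+\frac34\nu_2$ for a probability law $\nu_2$. Let $E$ be the event that $W_{s'}>\frac32$ and that an auxiliary coin with success probability $\sin^2(\pi a_{s'})$ succeeds. This event has probability $p_1/2$ and is independent of the earlier orders. Given $E$, the last order has size distributed as $\nu_1$, and it is fully accepted if $|u^{s'}|\le\frac14$. By Lemma~\ref{lem:free}, the law of $(X,Y)$ given $E$ is therefore within total variation $\eta$ of the law of
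\[
(X_0,Y_0):=\Big(\sum_I\zeta_t,\ \Big[y^s+\sum_I\alpha_t(\zeta_t-\tfrac14)\Big]_+\Big),
\]
where the $\zeta_t$ are independent, $\zeta_{s'}\sim\nu_1$, and $\zeta_t\sim\nu$ for $t<s'$.

Let $J\subseteq I$ be the random set of indices drawn from $\nu_1$. Lagrange's identity gives
\[
\lambda(J)^2=\frac{N(J)}{Q(J)},\qquad N(J):=\sum_{t<t'\text{ in }J}(\alpha_t-\alpha_{t'})^2 .
\]
We have $N(J)\le N(I)$, $\E N(J)\ge N(I)/16$ and $Q(J)\le Q(I)$. Hence $\lambda(J)^2\ge\lambda(I)^2/32$ with probability at least $1/32$.

Condition on such a set $J$ and on the variables outside it. Let $F$ attain the minimum defining $\lambda(J)$, and put $v_t:=\Delta(1-F\alpha_t)/\lambda(J)^2$ for $t\in J$. Then
\[
\sum_J\alpha_tv_t=0,\qquad\sum_Jv_t=\Delta,\qquad\|\vv\|=\frac\Delta{\lambda(J)}\le\frac{\sqrt{32}}{36}.
\]
Adding $\vv$ to $(\zeta_t)_{t\in J}$ maps $(X_0,Y_0)$ to $(X_0+\Delta,Y_0)$. The square root of the density of $\nu_1$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. The shift therefore changes the law by $\mathrm H^2\le\pi^2\|\vv\|^2/2$, so by total variation at most $\pi\|\vv\|\le\frac12$. Averaging over $J$, the laws of $(X_0,Y_0)$ and $(X_0+\Delta,Y_0)$ have common mass at least $1/64$. For $(X,Y)$ the common mass is at least $\frac{p_1}2(\frac1{64}-2\eta)=p_1/256$, as claimed.

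\paragraph{Step 2: characteristic function.} Let $\Gamma$ be this common part, and let $\Gamma'$ be its translate by $(-\Delta,0)$. The law of $(X,Y)$ dominates both, hence also $\frac12(\Gamma+\Gamma')$. So for every measurable $g$ with $|g|\le1$,
\[
\big|\E[e^{\mathrm i\omega X}g(Y)]\big|\le1-\tfrac{p_1}{256}\big(1-|\cos(\omega\Delta/2)|\big).
\]
For the window $I_j$ put $\phi_j:=|\E[e^{\mathrm i\omega\sum_{I_j}z_t}\mid y^{s_j},y^{t_j+1}]|$ and $A_j:=\{|u^{s_j}|\le R\eps\}$. Optimizing over $g$, we find a constant $\kappa_3\in(0,1]$ such that
\begin{equation}\label{eq:cf}
\E_{s_j}\phi_j\le1-\kappa_3\,\omega^2\lambda(I_j)^2\,\I_{A_j}\qquad\text{whenever }0\le\omega\lambda(I_j)\le1 .
\end{equation}

\paragraph{Step 3: combining the windows.} We may assume $\sum_j\lambda(I_j)^2>0$. Take $\omega:=(\sum_j\lambda(I_j)^2)^{-1/2}$. The conditional law of $(z_t,y^{t+1})$ given the past depends only on $y^t$. Hence, given the prices at all window endpoints, the consumptions in the windows and in the gaps between them are independent, and each depends only on its own two endpoints. Therefore
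\[
|\E e^{\mathrm i\omega B}|\le\E\Phi,\qquad\Phi:=\prod_j\phi_j\in[0,1].
\]
Let $S:=\kappa_3\omega^2\sum_j\lambda(I_j)^2\I_{A_j}\in[0,1]$. Then $\E S\ge\kappa_3/2$ by \eqref{eq:adm}. Applying \eqref{eq:cf} window by window gives $\E[\Phi e^S]\le1$. Since $\Phi e^S\ge\Phi+\Phi S\ge2\Phi+S-1$, we get $\E\Phi\le1-\kappa_3/4$. Finally,
\[
\omega\,\E|B|\ge1-|\E e^{\mathrm i\omega B}|\ge\kappa_3/4 ,
\]
which proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:dilemma}}

Append one more order with $\alpha_{T+1}:=1$. This changes $B$ by at most $1$. It therefore suffices to prove the bound without the term $-1$ for the extended run.

\paragraph{Step 1: the period of small steps.} Let $\bar\alpha:=5\eps/\sqrt{n_0}\asymp\eps^\gamma$. Let $t_1\ge t_0$ be the first time with
\begin{equation}\label{eq:t1}
\sum_{t_0\le t\le t_1}[\alpha_t-2\bar\alpha]_+^2\ge\eps^2 .
\end{equation}
The appended step ensures $t_1\le T+1$. For $t\in[t_0,t_1)$ we have $\alpha_t\le2\bar\alpha+\eps\le2\eps$. Apply Lemma~\ref{lem:drift} with a constant $A$ such that $A\eps^\gamma\ge2\bar\alpha$. Then $\sum_{t_0\le t<t_1}\sigma_t\le1$. The numbers
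\[
\mathsf m_t:=\max\big\{\E[\varphi(y^t)\mid|u^{t_0}|\le\eps],\ C_1/\kappa_1\big\}
\]
satisfy $\mathsf m_{t+1}\le(1+C_1\sigma_t)\mathsf m_t$, so they are bounded by a constant on $[t_0,t_1]$. By Markov's inequality there is a constant $R\ge\max\{12,R_0\}$ with
\begin{equation}\label{eq:forward}
\Pb\{|u^t|>R\eps\}\le\Pb\{|u^{t_0}|>\eps\}+\delta/2\qquad\text{for }t\in[t_0,t_1].
\end{equation}
Take $\beta\le\beta_0/4$ small enough for Lemma~\ref{lem:windows} with this $R$. Put $n:=\lfloor\beta\tau/2\rfloor\le n_0/4$.

Every interval of length $2n$ in $[t_0-n_0,t_1]$ satisfies \eqref{eq:adm}. The probability condition follows from Lemma~\ref{lem:small} and \eqref{eq:forward}. By Lemma~\ref{lem:small} and the minimality of $t_1$, its sum of squared steps, without the last one, is at most $25\eps^2+8\bar\alpha^2\cdot2n+2\eps^2\le127\eps^2$.

\paragraph{Step 2: the stepsize must change.} Tile time backwards from $t_1$ by blocks of length $n$. The blocks inside $[t_0-n_0,t_0)$ cover at least half of that interval. By Lemma~\ref{lem:small}, one of them has mean squared step at most $2\bar\alpha^2$. Call it $J_1$, and call the subsequent blocks $J_2,\dots,J_k$, where $J_k$ ends at $t_1$. Then $k\ge2$ and $kn\le T+1-t_0+\tau$. For $j<k$ let $I_j:=J_j\cup J_{j+1}$ and $\lambda_j:=\lambda(I_j)$. We claim that
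\begin{equation}\label{eq:rigid}
\sum_{j<k}\lambda_j^2\ge\frac n{256\,k}.
\end{equation}
Suppose not. By Cauchy--Schwarz, the numbers $e_j:=\lambda_j/\sqrt n$ sum to at most $1/16$. Let $F_j>0$ attain the minimum defining $\lambda_j$, and let $\hat\alpha_j$ be the root mean squared step on $J_j$. The triangle inequality in $\ell^2$ gives
\[
|1-F_j\hat\alpha_j|\le e_j\qquad\text{and}\qquad|1-F_j\hat\alpha_{j+1}|\le e_j .
\]
Thus $\hat\alpha_{j+1}\le\exp(3e_j)\hat\alpha_j$. For all $j<k$ it follows that
\[
\frac1{F_j}\le\frac{\hat\alpha_j}{1-e_j}\le\frac{16}{15}\exp\Big(\frac3{16}\Big)\sqrt2\,\bar\alpha\le2\bar\alpha .
\]
The intervals $I_j$ cover $[t_0,t_1]$, so
\[
\sum_{t_0\le t\le t_1}[\alpha_t-2\bar\alpha]_+^2\le\sum_{j<k}\sum_{t\in I_j}\Big(\alpha_t-\frac1{F_j}\Big)^2=\sum_{j<k}\frac{\lambda_j^2}{F_j^2}\le\frac{100\,\eps^2}{n_0}\cdot\frac n{256\,k}<\eps^2 .
\]
This contradicts \eqref{eq:t1} and proves \eqref{eq:rigid}.

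The $I_j$ with even $j$ are disjoint, and so are those with odd $j$. One of these families carries half of the sum in \eqref{eq:rigid}. By Lemma~\ref{lem:windows}, the extended run has
\[
\E|B|\ge\kappa_2\sqrt{\frac n{512\,k}}\ge\frac{\kappa_2\,n}{\sqrt{512\,(T+1-t_0+\tau)}} .
\]
Since $n\asymp\tau$, the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:frontier}}

Choose $q$ with $q/(1+2q(\gamma-1))=\vartheta$, and let $y^{t_0}$ be the price at the end of the middle block. That block has length $\Oc(T/K)$, so $t_0=(\frac12+o(1))T$. From $T\asymp Kw_K^2M^6$, the radius $\eps_K$ equals $T^{-\vartheta}$ up to logarithmic factors, and $w_K/\sqrt K\le\tO(w_K^2/\sqrt T)$. The accuracy follows from \eqref{eq:good}. By \eqref{eq:proj}, $|B|\le|U_T|+G\sum_t\I\{y^{t+1}=0\}$, and Lemma~\ref{lem:cancel} bounds both terms.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $y^\star=\frac12$ and $v(\hx)=[-B]_+$, identity \eqref{eq:identity} gives
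\begin{equation}\label{eq:exact}
\E[r(\hx)+v(\hx)]=\sum_t\E\ell_t+\tfrac12\E|B|-\E[Tf_T(y^\star)-\mathrm{OPT}].
\end{equation}

\paragraph{The last term is of lower order.} The function $f_T$ is convex and has a minimizer in $[0,10]$. Hence
\[
Tf_T(y^\star)-\mathrm{OPT}=\int_0^{10}\big[-\operatorname{sgn}(y-y^\star)\,Tf_T'(y)\big]_+\,dy .
\]
The variable in brackets has mean $-T|f'(y)|$ and variance at most $T$. A random variable $X$ with negative mean satisfies $[X]_+\le|X-\E X|$ and $[X]_+\le(X-\E X)^2/|\E X|$. By \eqref{eq:fprime},
\[
\E[Tf_T(y^\star)-\mathrm{OPT}]\le\int_0^{10}\min\big\{\sqrt T,\ C|y-y^\star|^{1-\gamma}\big\}\,dy=\Oc\big(T^{\frac12-\frac1{2\gamma-2}}+\log T\big)=o(T^{\rho(\gamma)}).
\]

\paragraph{Inaccurate prices cause decision loss.} Here $\ell_t=|W_t|\,|x^t-\I\{W_t>0\}|$. Suppose $u^t>\eps$, $a_t\ge\frac12$ and $0<W_t<\eps/2$. The subgradient method rejects the order. For the proximal method, $z_t\ge\frac14$ would give $y^{t+1}\ge y^t$ and hence $x^t=0$, which is impossible. So $z_t<\frac14$, and $x^t<\frac12$ for both methods. In the same way, if $u^t<-\eps$, $a_t\ge\frac12$ and $-\eps/2<W_t<0$, then $x^t>\frac14$. Consequently, for a constant $\kappa_4>0$ and all $\eps\le1$,
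\begin{equation}\label{eq:loss}
\E\ell_t\ge\kappa_4\,\eps^\gamma\,\Pb\{|u^t|>\eps\}.
\end{equation}

\paragraph{Arbitrary schedules.} Take $\eps:=T^{-3/(6\gamma-4)}$. Then $\tau=o(T)$ and $T\eps^\gamma=\tau/\sqrt T=T^{\rho(\gamma)}$. If $\Pb\{|u^t|>\eps\}>\delta$ for every $t\in(T/2,T]$, then \eqref{eq:loss} gives $\sum_t\E\ell_t=\Omega(T^{\rho(\gamma)})$. Otherwise Theorem~\ref{thm:dilemma} gives $\E|B|=\Omega(T^{\rho(\gamma)})$. In both cases \eqref{eq:exact} proves the first claim.

\paragraph{Nonincreasing schedules.} Take $\eps:=T^{-1/(2\gamma-1)}$. Then $\tau=o(T)$ and $T\eps^\gamma=\sqrt\tau=T^{\frac{\gamma-1}{2\gamma-1}}$. By \eqref{eq:loss}, we may assume that $\Pb\{|u^{t_0}|>\eps\}\le\delta/2$ for some $t_0\in(T/2,T]$. Lemma~\ref{lem:small} and monotonicity give $\alpha_t\le\bar\alpha$ on $[t_0,T]$. So $t_1=T+1$ in \eqref{eq:t1}, and \eqref{eq:forward} gives $\Pb\{|u^{T+1}|>R\eps\}\le\delta$. Theorem~\ref{thm:dilemma}, applied at time $T+1$ with accuracy $R\eps$, gives $\E|B|=\Omega(\sqrt\tau)$. With \eqref{eq:exact} this completes the proof.\qed

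\end{document}
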